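\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CSR}{\textup{CSR}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}

\title{A Dichotomy for Constraint Satisfaction Reconfiguration\\ by Domain Size and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reconfiguration problem for constraint satisfaction, we ask whether two given solutions can be joined by a sequence of solutions that changes one variable per step.
The problem is known to be PSPACE-complete for a small domain and a large constant treewidth, and for a small treewidth and a large constant domain.
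We determine what happens when both are small.
For every fixed domain size $k\ge2$ and every fixed bound $w\ge1$ on the treewidth of the primal graph, the problem is solvable in polynomial time if $(k-1)w\le2$, and is PSPACE-complete otherwise.
In particular, on trees it is tractable for three values and PSPACE-complete for four.
As an application, reconfiguration of $4$-colorings is PSPACE-complete for planar graphs of treewidth three.
\end{abstract}

\section{Introduction}

A \emph{reconfiguration} problem~\cite{Ito11} asks whether one feasible solution of a search problem can be turned into another by small changes, none of which destroys feasibility.
(See the surveys~\cite{Heu13,Nis18}.)
A standard example is \textsc{coloring reconfiguration}, where the solutions are the proper $k$-colorings of a graph and each change recolors one vertex.

Hatanaka, Ito and Zhou~\cite{HIZ} studied the generalization in which every edge, or hyperedge, carries an arbitrary constraint on the values of its vertices.
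They classified its complexity along two axes, the size $k$ of the domain and the width of the hypergraph.
On the first axis, binary constraints are tractable for $k=2$ and PSPACE-complete for $k=3$, but the hard instances have unbounded treewidth.
On the second, even paths are hard, but their domain encodes the alphabet and transitions of a Turing machine.
So the two classifications do not tell us whether the problem is tractable for three or four values on a tree.

In this paper, we ask how many values a graph of a given treewidth needs in order to be hard, and we answer this for every treewidth (Table~\ref{tab:main}).
The answer has a simple meaning.
An assignment to a separator of $w$ vertices can be changed in $(k-1)w$ ways.
If this number is at most two, the separator moves along a path or a cycle, and we give a polynomial-time algorithm.
If it is three or more, the problem is PSPACE-complete.

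\section{Problem definition and results}

\subsection{Our problem}

Let $G=(V,E)$ be a hypergraph and $D$ a \emph{domain} of $k$ \emph{values}.
Every hyperedge $X$ has a \emph{constraint} $\mathcal{C}(X)\subseteq D^X$ of \emph{arity} $|X|$.
A \emph{solution} is a mapping $f\colon V\to D$ with $f|_X\in\mathcal{C}(X)$ for all $X\in E$.
The \emph{solution graph} joins two solutions when they differ at exactly one vertex, and its edges are called \emph{moves}.

\textsc{Constraint satisfiability reconfiguration} (\CSR) asks whether two given solutions are connected in the solution graph.
As in~\cite{HIZ}, $2$-\CSR{} is the case of arity at most two, and CR and LCR stand for \textsc{coloring reconfiguration} and its list version.
The \emph{treewidth} of an instance is that of its \emph{primal graph}, which joins any two vertices that share a hyperedge.
All these problems belong to PSPACE by Savitch's theorem.

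\subsection{Known and related results}

For $k=2$, \CSR{} is PSPACE-complete with constraints of arity three~\cite{GKMP09}, whereas $2$-\CSR{} is in P~\cite{GKMP09,HIZ}.
For $k=3$, $2$-\CSR{} is PSPACE-complete on bipartite planar graphs~\cite{HIZ}.
CR is in P for $k\le3$~\cite{CHJ11} and PSPACE-complete for $k\ge4$~\cite{BC09}.

Wrochna~\cite{Wro18} proved that, for some constant $k$, $2$-\CSR{} is PSPACE-complete on paths and LCR is PSPACE-complete at pathwidth two.
Van der Zanden~\cite{Zan15} deduced hardness of constraint logic at some constant bandwidth, which gives hardness of \CSR{} for $k=2$ and some constant treewidth.
These constants come from a simulated Turing machine.
Polynomial-time algorithms on trees are known for special constraints, such as homomorphisms to an undirected graph~\cite{Wro18} and list colorings of caterpillars~\cite{HIZ14}.
Bonsma and Paulusma~\cite{BP16} gave a general dynamic programming method based on contracted solution graphs, which can have exponential size.

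Exact treewidth thresholds were recently found for independent set reconfiguration.
Abbas et al.~\cite{AHMS26} proved NP-hardness at treewidth four.
Token sliding is PSPACE-complete at treewidth two~\cite{BH26,MS26}, and Banerjee and Hoang~\cite{BH26} showed that token jumping is in P at treewidth two and PSPACE-complete at treewidth three.
These problems have one fixed constraint, their steps change two Boolean variables at once, and both are tractable on trees.

\subsection{Our contribution}

\begin{theorem}\label{the:main}
Fix $k\ge2$ and $w\ge1$.
For domain size $k$ and treewidth at most $w$, \CSR{} is in P if $(k-1)w\le2$, and is PSPACE-complete otherwise.
In the hard cases with $k\ge3$, already $2$-\CSR{} is PSPACE-complete.
\end{theorem}

\begin{table}[t]
\centering
\caption{Complexity of \CSR{} for domain size $k$ and treewidth at most $w$.}
\label{tab:main}
\medskip
\begin{tabular}{|l|l|l|l|}
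\hline
 & $k\ge4$ & $k=3$ & $k=2$\\ \hline
$w\ge3$ & PSPACE-c. & PSPACE-c. & PSPACE-c.~[Thm.~\ref{the:23}]\\ \hline
$w=2$ & PSPACE-c. & PSPACE-c.~[Thm.~\ref{the:32}] & P~[Thm.~\ref{the:easy}]\\ \hline
$w=1$ & PSPACE-c.~[Thm.~\ref{the:41}] & P~[Thm.~\ref{the:easy}] & P~\cite{HIZ}\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{the:main} follows from the four theorems cited in Table~\ref{tab:main}.
Since $2$-\CSR{} is in P for $k=2$, it classifies $2$-\CSR{} as well.
We also obtain the classification of CR: it is PSPACE-complete if $k\ge4$ and $w\ge k-1$, and in P otherwise (Corollary~\ref{cor:color}).

\paragraph*{Hardness.}
All three reductions record how far a vertex, or a pair of vertices, has turned around a cycle of values.
Such heights go back to the study of $3$-colorings~\cite{CHJ11}.
Storing a bit as the offset between two heights, and testing it at prescribed heights of a common clock, appears in~\cite{AHMS26,BH26}; our Boolean reduction is the one closest to those papers.
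The new difficulty on a tree is that the clock, the tests and the updates must all pass through single vertices with four values.

\paragraph*{Tractability.}
We use the classical mountain climbing theorem~\cite{Whi66,GPY89}, which has also been applied to Markov chains on matchings~\cite{DJM15}.
It lets us replace a subinstance with bounded heights by a graph of polynomial size.
We then prove that a separator which can turn sufficiently often (linearly in the size of the instance) can turn forever, and that the instance can be split there.

\medskip
Proofs of the statements marked with $(*)$ are in the appendices.

\subsection{Preliminary}

Unary constraints let us give a vertex fewer than $k$ values, and we name the values of each vertex as convenient.
In particular, hardness is inherited by larger $k$ and $w$.

A \emph{graph over} $\ZZ$, or over $\ZZ_\lambda$ with $\lambda\ge3$, is a graph whose vertices have \emph{positions} in that set, such that adjacent vertices have equal or consecutive positions.
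Positions in $\ZZ$ are called \emph{heights}.
The \emph{lift} $\widetilde X$ of a graph $X$ over $\ZZ_\lambda$ is the following graph over $\ZZ$.
Its vertices are the pairs $(x,h)$ with $h\in\ZZ$ congruent to the position of $x$, and $(x,h)$ is adjacent to $(x',h')$ if $xx'\in E(X)$ and $|h-h'|\le1$.
Once its initial height is chosen, every walk in $X$ lifts uniquely.
We often give a solution graph several position functions, and carry one height for each of them along a walk.

\section{PSPACE-completeness}

In this section, we treat the three minimal pairs $(k,w)$ with $(k-1)w\ge3$.

\begin{theorem}\label{the:41}
$2$-\CSR{} is PSPACE-complete for trees even if $k=4$.
\end{theorem}

\begin{theorem}[$*$]\label{the:32}
$2$-\CSR{} is PSPACE-complete for treewidth at most two even if $k=3$.
\end{theorem}

\begin{theorem}[$*$]\label{the:23}
\CSR{} is PSPACE-complete for treewidth at most three even if $k=2$.
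\end{theorem}

\subsection{An intermediate problem}

An instance of \textsc{counter reconfiguration} consists of two vectors $\mathbf y^s,\mathbf y^t\in\ZZ^{n+1}$ and finite sets $P_i,Q_i\subseteq\ZZ$ for $0\le i\le n$, with all numbers written in unary.
We require that $P_i\cup Q_i\ne\emptyset$ and that $Q_i$ is disjoint from both $P_i$ and $P_i+1$.
Thus
\[
\beta_i(y)=\begin{cases}y+1&\text{if }y\in P_i,\\ y&\text{if }y\in Q_i\end{cases}
\]
is a partial injection.
The operation $\alpha$ adds one to every coordinate of a vector.
The operation $\beta$ applies $\beta_i$ to coordinate $i$ for every $i$, and is available only when all the results are defined.
The question is whether a sequence of operations $\alpha^{\pm1},\beta^{\pm1}$ takes $\mathbf y^s$ to $\mathbf y^t$.

Let $K$ be one more than the largest absolute value in the instance.
A shortest sequence is monotone on every run of $\alpha^{\pm1}$, so it keeps all coordinates in $[-K,K]$.

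\begin{lemma}\label{lem:counter}
\textsc{Counter reconfiguration} is PSPACE-hard.
\end{lemma}
\begin{proof}
Reachability between configurations of AND/OR constraint logic is PSPACE-complete~\cite{HD05}.
It is a case of \CSR{} with domain $\{0,1\}$ in which every constraint has arity three and every vertex lies in two constraints.
Take such an instance with vertices $1,\dots,n$.
A \emph{rule} is a pair $(i,g)$, where $g$ assigns values to the at most four neighbors of $i$ so that both constraints of $i$ hold for both values of $i$.
A solution admits a move at $i$ exactly when it extends $g$ for some rule $(i,g)$.

List the rules as $(i_j,g_j)$ for $1\le j\le p$; we may assume $p\ge1$.
Put $P_0=\{3j:1\le j\le p\}$ and $Q_0=\emptyset$, and for $i\ge1$ put
\begin{align*}
P_i&=\{3j-b: i_j\ne i,\ b\in\{0,1\},\text{ and }b=g_j(i)\text{ if }g_j(i)\text{ is defined}\},\\
Q_i&=\{3j:i_j=i\}.
\end{align*}
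These sets meet the requirements.
Say that $\mathbf y$ \emph{encodes} a solution $f$ if $y_0-y_i=f(i)$ for all $i\ge1$.
The powers of $\alpha$ connect the encodings of $f$ to each other.
On an encoding of $f$, the operation $\beta$ is available exactly when $y_0=3j$, $f$ extends $g_j$ and $f(i_j)=0$ for some $j$.
Similarly, $\beta^{-1}$ is available exactly when $y_0=3j+1$, $f$ extends $g_j$ and $f(i_j)=1$ for some $j$.
In both cases the result encodes $f$ with $i_j$ flipped.
Hence we may take as $\mathbf y^s$ and $\mathbf y^t$ the encodings with $y_0=0$ of the two given solutions.
\end{proof}

\subsection{Testing a height on a tree}

A \emph{wheel} is a vertex with values $0,1,2,*$.
The value $j\in\{0,1,2\}$ has position $j$ in $\ZZ_3$, and $*$ has position $0$ unless we specify another one.
So each wheel $v$ has a height $h(v)$ along a walk.
For wheels $u$ and $v$, the constraint $u\succeq v$ requires the position of $u$ minus that of $v$ to be $0$ or $1$.
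We always choose initial heights with $h(u)-h(v)\in\{0,1\}$.
This relation then holds forever, because a move changes the difference by at most one, and both $-1$ and $2$ are forbidden.

\begin{definition}
Let $H\ge1$ and $S\subseteq3\ZZ\cap[-H,H]$.
An \emph{$(S,H)$-lamp} is an instance on a tree, rooted at a wheel $r$, together with a sequence of moves called its \emph{track}.
Along the track, $r$ is never $*$, and $h(r)$ increases monotonically from $-H$ to $H$.
We require the following, where heights are carried along from the track.
\begin{itemize}
\item[(L1)] In every solution reached from the track, $r=*$ implies $h(r)\in S$.
\item[(L2)] From every point of the track with $h(r)\in S$, we can reach $r=*$ without changing $h(r)$.
\item[(L3)] If $S\ne\emptyset$, then a solution reached from the track determines $h(r)$.
\end{itemize}
\end{definition}

Points of the track with the same $h(r)$ are connected without moving $r$, so we need not distinguish them.

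We attach a lamp to another wheel $v$ as a \emph{lower gate} by imposing $r\succeq v$, or as an \emph{upper gate} by imposing $v\succeq r$.
In both cases we also forbid the pair $(v,r)=(*,0)$.
A gate \emph{follows} a sequence of moves of $v$ if moves of the lamp can be inserted so that all its constraints hold, and the lamp starts and ends on its track with $h(r)=h(v)$.
Several gates at $v$ do this independently of each other.

\begin{lemma}\label{lem:gate}
A lower gate permits a move of $v$ between $2$ and $*$ only if the height at $*$ belongs to $S$.
Within the heights $[-H,H]$, it follows every move among $0,1,2$, the sequence $1\to*\to0$, and also the sequence $2\to*\to0$ if the height at $*$ belongs to $S$.
The same holds for an upper gate with $1$ and $2$ exchanged.
\end{lemma}
\begin{proof}
By symmetry, consider a lower gate.
Suppose that $v$ moves between $2$ at height $s-1$ and $*$ at height $s$.
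Then $h(r)\in\{s-1,s\}\cap\{s,s+1\}$.
Since $(*,0)$ is forbidden, we have $r=*$, and (L1) gives $s\in S$.

To raise $v$ among $0,1,2$, first raise $r$ along the track; to lower $v$, reverse this.
For $1\to*\to0$, keep $r=1$ during both moves and lower it afterwards.
For $2\to*\to0$, raise $r$, reach $r=*$ by (L2), make both moves, and undo the moves of (L2).
\end{proof}

\begin{lemma}\label{lem:lamp}
An $(S,H)$-lamp with at most four values per vertex can be constructed in time polynomial in $H$.
\end{lemma}
\begin{proof}
We use induction on $|S|$.
For $S=\emptyset$, take one wheel and forbid $*$.

For $S=\{s\}$, take a path of wheels $r=a_0\succeq a_1\succeq\dots\succeq a_{2H}$.
For $y\in[-H,H]$, let \emph{level} $y$ be the list of heights $h(a_j)=\max(-H,y-j)$.
Give the value $*$ of $a_j$ the position that $a_j$ has at level $s$.
Require that $a_{2H}=*$, and that $a_j=*$ implies $a_{j+1}=*$.
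The track uses $*$ only at $a_{2H}$.
It passes from level $y$ to level $y+1$ by raising $a_{y+H},\dots,a_1,a_0$ in this order.
Since $a_{2H}$ never moves and positions determine the differences of heights, (L3) holds.
If $r=*$, then every wheel is $*$, so we are at level $s$; this is (L1).
For (L2), start at level $s$ and set $a_{2H-1},\dots,a_0$ to $*$ in this order.

Otherwise, split $S$ into nonempty sets $S_1$ and $S_2$.
Take a wheel $z$ with an $(S_1,H+1)$-lamp as a lower gate and an $(S_2,H+1)$-lamp as an upper gate.
Add a leaf $e$ with values $0,*$, and forbid $(z,e)=(0,*)$ and $(z,e)=(*,0)$.
Now $z$ cannot move directly between $0$ and $*$.
By Lemma~\ref{lem:gate}, it can therefore be $*$ only at heights in $S$.
Add two wheels $z'$ and $r$ with
\[
z\succeq z',\qquad r\succeq z',\qquad (r=*)\Rightarrow(z'=*),\qquad (z'=*)\Rightarrow(z=*).
\]
The track keeps $e=0$, starts with equal heights, and repeatedly raises $z,r,z'$ in this order while the gates follow.
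If $r=*$, then $z=*$ at the same height, which gives (L1).
Property (L3) is inherited from either smaller lamp.

For (L2), start with $z,z',r$ at height $s\in S$.
If $s\in S_1$, lower $z'$ and then $z$ to $s-1$.
If $s\in S_2$, raise $z$ to $s+1$.
In either case, we can then set $e,z,z',r$ to $*$ in this order, using Lemma~\ref{lem:gate} for the move of $z$.

For nonempty $S$, the lamp has $O(|S|(H+|S|))$ vertices.
\end{proof}

\subsection{Proof of Theorem~\ref{the:41}}

We reduce from \textsc{counter reconfiguration}.
Let $H=3K+1$.
For each $i$, take a wheel $c_i$ with a $(3(P_i+1),H)$-lamp as a lower gate and a $(3Q_i,H)$-lamp as an upper gate.
Join every $c_i$ to one new vertex $b$ with values $0,1,2,*$, and allow for $(b,c_i)$ exactly the pairs
\[
(j,j),\quad(j,0),\quad(0,j)\qquad\text{for }j\in\{1,2,*\}.
\]
The graph is a tree.
The \emph{counter} $y_i$ is the integer nearest to $h(c_i)/3$; it changes only when $c_i$ moves between $1$ and $2$.
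We represent a vector $\mathbf y$ by setting $b=1$ and $c_i=0$, with both lamps of $c_i$ on their tracks at height $3y_i$.
The two given solutions represent $\mathbf y^s$ and $\mathbf y^t$.

We first simulate the operations.
Both simulations begin by moving every $c_i$ to $1$ and then $b$ to $0$.
\begin{itemize}
\item For $\alpha$, move every $c_i$ to $2$, and then $b$ to $2$.
\item For $\beta$, move $c_i$ along $1\to2\to*$ if $y_i\in P_i$, and along $1\to*$ if $y_i\in Q_i$. Then move $b$ to $*$.
\end{itemize}
Both end by moving every $c_i$ to $0$ and then $b$ to $1$.
The gates follow by Lemma~\ref{lem:gate}.
The inverse operations are simulated by reversing these sequences.

Conversely, consider a walk between the two given solutions.
While $b\ne0$, no $c_i$ can move between $1$ and $2$, so the counters are constant.
Consider a maximal time interval with $b=0$.
A move of $b$ between $0$ and $j$ requires $c_i=j$ for all $i$.
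Hence all $c_i$ start the interval with a common value $j$ and end it with a common value $j'$.
In between, they avoid $0$.
By Lemma~\ref{lem:gate}, the pair $(c_i,y_i)$ can then move only along the edges
\[
(1,y)\text{---}(2,y+1),\qquad
(2,y+1)\text{---}(*,y+1)\ \ (y\in P_i),\qquad
(1,y)\text{---}(*,y)\ \ (y\in Q_i).
\]
As $\beta_i$ is a partial injection, each nontrivial component of this graph consists of $(1,y)$, $(2,y+1)$ and, if it is defined, $(*,\beta_i(y))$.
So the counter vector is unchanged if $j=j'$.
Otherwise it is transformed by $\gamma_{j'}\gamma_j^{-1}$, where $\gamma_1$ is the identity, $\gamma_2=\alpha$ and $\gamma_*=\beta$, and both factors are available.

Thus the final counter vector is obtained from $\mathbf y^s$ by legal operations.
It equals $\mathbf y^t$ by (L3), because $P_i\cup Q_i\ne\emptyset$ for every $i$.
\qed

\section{Polynomial-time algorithm}

In this section, we prove the tractable side of Theorem~\ref{the:main}.

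\begin{theorem}\label{the:easy}
\CSR{} can be solved in polynomial time if $k=3$ and the primal graph is a forest, or if $k=2$ and the treewidth is at most two.
\end{theorem}

Let $(k,w)$ be $(3,1)$ or $(2,2)$, and let $\lambda=kw$.
Ignoring instances of constant size, we complete the primal graph to a $w$-tree in polynomial time.
Its $(w+1)$-cliques are \emph{bags}, and the $w$-element subsets of bags are \emph{joints}.
The incidence graph of bags and joints is a tree $T$.
We assign every constraint to a bag containing it, so that each bag $B$ has a single relation $R_B$.

A \emph{piece} is the instance formed by a set of bags that, together with their joints, is connected in $T$.
A joint is \emph{inner} in a piece if it lies in at least two of its bags.
The assignments to a joint $J$ form a cycle of length $\lambda$, namely a triangle or a square.
Hence $J$ makes the solution graph of a piece into a graph over $\ZZ_\lambda$, and we can speak of the height of $J$.

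Let $X$ and $Y$ be graphs over the same set.
Their \emph{product} $X\times Y$ consists of the pairs $(x,y)$ of equal position.
Along an edge, either one coordinate moves and keeps its position, or both coordinates move to the same new position.
When a piece is split into two pieces at an inner joint, its solution graph is the product of theirs.

\subsection{Bounded heights}

A \emph{window} is a finite interval $[a,b]$ of integers, and its \emph{length} is $b-a$.
In a graph over $\ZZ$, the \emph{range} of a walk is its set of heights.
We write $x\sim_I x'$ if some walk from $x$ to $x'$ stays within the window $I$.
A vertex $x$ \emph{spans} $I$ if $I$ is the range of a walk from $x$.

\begin{lemma}[$*$, Mountain climbing~\cite{Whi66,GPY89}]\label{lem:climb}
Take a walk in $X$ and a walk in $Y$, both going from height $a$ to height $b$ within $[a,b]$.
Then $X\times Y$ has a walk within $[a,b]$, from the pair of first vertices to the pair of last vertices, whose second coordinate visits every vertex of the given walk in $Y$.
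\end{lemma}

\begin{lemma}\label{lem:product}
Let $X$ and $Y$ be graphs over $\ZZ$, and let $(x,y)$ be a vertex of $X\times Y$.
\begin{itemize}
\item[(a)] $(x,y)$ spans $I$ if and only if there is a chain of windows, all spanned by both $x$ and $y$, that grows from a single height to $I$ by one integer at a time.
\item[(b)] If $(x,y)$ spans $I$ and $y\sim_I y'$, then $(x,y)\sim_I(x',y')$ for some $x'$.
\item[(c)] If $(x,y)$ and $(x',y')$ both span $I$, $x\sim_I x'$ and $y\sim_I y'$, then $(x,y)\sim_I(x',y')$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $(x,y)$ spans $I=[a,b]$, and let $X'$ and $Y'$ be the components of $x$ and $y$ within $I$.
By Lemma~\ref{lem:climb}, all vertices of $X'\times Y'$ at heights $a$ and $b$ lie in one component, and this component projects onto $Y'$.
It contains every vertex of $X'\times Y'$ that spans $I$.
This proves (b) and (c).

Suppose moreover that $x$ and $y$ both span $[a,b+1]$.
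Then each of $X'$ and $Y'$ has a vertex at height $b$ with a neighbor at height $b+1$.
The pair of these vertices is in the above component, so $(x,y)$ spans $[a,b+1]$.
The same holds for $[a-1,b]$, and the if direction of (a) follows by induction.
For the only-if direction, take the ranges of the prefixes of a walk.
\end{proof}

Fix a piece and a number $L$.
An \emph{$L$-state} is a solution together with a height in $[-L,L]$ for every inner joint, congruent to its position.
Moves between $L$-states update the heights, and may not take them outside $[-L,L]$.

\begin{lemma}\label{lem:bounded}
In time polynomial in $L$ and the size of the piece, we can decide whether two $L$-states are connected, and compute the set of heights that each inner joint can reach from a given $L$-state.
\end{lemma}
\begin{proof}
Let $X$ be a graph with heights in $[-L,L]$ and two marked vertices $x,x'$.
Its \emph{profile} consists of three families of windows: the family $\mathcal F$ spanned by $x$, the family $\mathcal F'$ spanned by $x'$, and the family $\mathcal F''$ of ranges of walks from $x$ to $x'$.
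If $X$ is given explicitly, we compute the profile by searching within every window.

We first build a graph of size $O(L^3)$ with the same profile.
For every $I\in\mathcal F$, take a path $W_I$ with one vertex at each height of $I$.
Whenever $I'=I\cup\{h\}\in\mathcal F$ with $h\notin I$, join the vertex of height $h$ in $W_{I'}$ to the end of $W_I$ whose height is next to $h$.
Mark the only one-vertex path.
Make a disjoint graph with paths $W'_I$ from $\mathcal F'$ in the same way.
For every $I\in\mathcal F''$, join the lowest vertices of $W_I$ and $W'_I$.

Every window of $\mathcal F$ or $\mathcal F'$ ends a chain as in Lemma~\ref{lem:product}(a) within its family, so the new profile contains the old one.
Conversely, take a walk with range $U$ from the first marked vertex.
To enter the path of a larger window, it must visit the added height.
By induction, every path $W_I$ or $W'_I$ that it enters has $I\subseteq U$.
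In particular, if it enters some $W'_I$, then $x\sim_U x'$.
Hence $x$ reaches both ends of $U$ within $U$, which means $U\in\mathcal F$.
If the walk ends at the second marked vertex, we also get $U\in\mathcal F''$.
The argument for $\mathcal F'$ is symmetric.

Next, let $Y$ be any graph over $\ZZ$.
By Lemma~\ref{lem:product}(a), the windows spanned by $(x,y)$ or $(x',y')$ depend on $X$ only through its profile.
By (b) and (c), so do the second coordinates reachable from these two vertices, and whether the two are connected.
This applies to every induced subgraph of $Y$ as well.
Consequently, for any height function on $Y$, possibly different from the one used in the product, the profile of $X\times Y$ depends on $X$ only through its profile.

A piece with one bag is solved directly.
Otherwise, root the piece at an inner joint.
We compute, from the leaves upward, the profile of the graph of $L$-states below each node, with respect to the top joint.
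At a joint, we multiply the graphs of its children one at a time.
At a bag, we multiply its own $O(L^3)$ states with the graphs of its at most two inner child joints, each over the height of that joint.
The order of these two multiplications does not matter.
We always replace a graph whose profile is known by its small equivalent, so every graph we construct has polynomial size.
The profile at the root answers both questions for that joint, and we try every inner joint as the root.
\end{proof}

\subsection{Large heights}

We now show that a walk with a long range yields a closed walk that turns exactly once.
For a graph $X$ over $\ZZ_\lambda$, let $\sigma$ be the automorphism $(x,h)\mapsto(x,h+\lambda)$ of $\widetilde X$.

\begin{definition}
Let $m\ge1$.
The graph $X$ is \emph{$m$-tame} if every walk in $\widetilde X$ whose range $I$ has length at least $m\lambda$ is connected within $I$ to two vertices of the form $z$ and $\sigma z$.
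\end{definition}

If $X$ is $m$-tame and $x\in V(\widetilde X)$ spans a window $I$ of length at least $m\lambda$, then
\begin{equation}\label{eq:tame}
x\sim_{I\cup(I+\lambda)}\sigma x,\qquad\text{and $x$ spans every window containing $I$.}
\end{equation}
Indeed, $x\sim_I\sigma z\sim_{I+\lambda}\sigma x$.
By repeating this walk or its reverse, we can ascend indefinitely without going below $I$, and descend indefinitely without going above $I$.

A \emph{contraction} $\varphi\colon\ZZ_6\to\ZZ_\lambda$ is a map obtained by contracting edges of a hexagon.
Up to reflection, which preserves tameness, it lifts to a nondecreasing surjection $\varphi\colon\ZZ\to\ZZ$ with $\varphi(h+6)=\varphi(h)+\lambda$.
For $X$ over $\ZZ_\lambda$, let $\varphi^*X$ be the product of $X$ with the hexagon over $\ZZ_\lambda$, regarded as a graph over $\ZZ_6$.

\begin{lemma}\label{lem:closure}
Let $\varphi$ be a contraction.
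\begin{itemize}
\item[(a)] The product of two $m$-tame graphs over the same cycle is $(m+1)$-tame.
\item[(b)] An $m$-tame graph over $\ZZ_6$ is $(m+1)$-tame when regarded over $\ZZ_\lambda$ through $\varphi$.
\item[(c)] If $X$ is $m$-tame over $\ZZ_\lambda$, then $\varphi^*X$ is $(m+2)$-tame.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Here $\lambda$ may be any cycle length.
Take a walk with range $[a,b]$ of length at least $(m+1)\lambda$, and a vertex $z=(x,y)$ on it at height $a$.
Then $z$ spans $[a,b-\lambda]$ and $\sigma z$ spans $[a+\lambda,b]$, and so do their respective coordinates.
By \eqref{eq:tame} and Lemma~\ref{lem:product}(a), both $z$ and $\sigma z$ span $[a,b]$.
By \eqref{eq:tame} again, $x\sim_{[a,b]}\sigma x$ and $y\sim_{[a,b]}\sigma y$.
Now apply Lemma~\ref{lem:product}(c).

(b) The two lifts are the same graph with the same $\sigma$.
If $\varphi(I)$ has length at least $(m+1)\lambda$, then $I$ has length at least $6m$.

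(c) A walk with range $[a,b]$ of length at least $6(m+2)$ has a subwalk whose projection to $\widetilde X$ has range $I=[\varphi(a)+1,\varphi(b)-1]$.
This window has length at least $m\lambda$, so the component of the projection within $I$ contains some $z$ and $\sigma z$.
The preimage of this component is connected, because every vertex has a path as its preimage and every edge lifts.
It lies within $\varphi^{-1}(I)\subseteq[a,b]$ and contains $(z,h)$ and $(\sigma z,h+6)$ for some $h$.
\end{proof}

\begin{lemma}\label{lem:tame}
The solution graph of a piece with $N$ bags is $5N$-tame with respect to each of its joints.
\end{lemma}
\begin{proof}
We use induction on $N$, and root the piece at the joint $J$ in question.
If $J$ is inner, split there and apply Lemma~\ref{lem:closure}(a).
So assume that $J$ lies in just one bag $B$.
Call $R_B$ \emph{hexagonal} if it is the complement of a bijection (for $k=3$), or the cube without two opposite vertices (for $k=2$).

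Suppose that $R_B$ is hexagonal.
Then its solution graph is a hexagon, which maps to the cycle of each joint of $B$ by a contraction.
Let $X_1,\dots,X_w$ be the solution graphs below the child joints.
Each is $(5N-4)$-tame: this follows by induction, except that a joint with no bag below it gives just a cycle, which is $1$-tame.
The solution graph of the piece is the product of the graphs $\varphi_i^*X_i$ over $\ZZ_6$.
Lemma~\ref{lem:closure}(c), (a) and (b) add at most $2+1+1$, as required.

Suppose that $R_B$ is not hexagonal.
We show that the piece is $2$-tame.
Take a walk with range $[a,b]$ of length at least $2\lambda$.
It is enough to reach, within $[a,b]$, a solution in which $J$ can take all its assignments while every other vertex stays fixed.
We call such a solution \emph{free}.
Only the last case below needs a different argument.

\medskip\noindent\textbf{Case 1.} $k=3$.
Write $J=\{u\}$ and $B=\{u,z\}$.
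The walk moves $u$ along all three edges of the triangle.
If at one of these moves the value of $z$ is compatible with all values of $u$, we have a free solution.
Otherwise the three values of $z$ are compatible with exactly the three different pairs of values of $u$.
Then $R_B$ is hexagonal, a contradiction.

\medskip
For $k=2$, write $J=\{u,v\}$ and $B=\{u,v,z\}$.
The \emph{$u$-side} consists of $\{u,z\}$ and the bags below it, and the \emph{$v$-side} is defined likewise.
The two sides share only $z$.
Each height $h$ with $a<h<b$ has a \emph{crossing}: a time interval at height $h$ that begins with a flip of one of $u,v$ and ends with a flip of the other.

Suppose that $z$ has a constant value $c$ during a crossing, and that $R_B$ contains all four tuples with $z=c$.
Say the crossing begins with a flip of $u$.
From that moment, perform only the moves that the $v$-side makes during the crossing.
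The $u$-side still permits both values of $u$, and the $v$-side now permits both values of $v$.
So we obtain a free solution.

\medskip\noindent\textbf{Case 2.} $k=2$ and $R_B$ is not the whole cube.
All four positions of $J$ are crossed, so some position $p$ is allowed with exactly one value $z=c$.
Then $z=c$ throughout a crossing at $p$, and both neighbors of $p$ are allowed with $c$.
If the opposite position is also allowed with $c$, we obtain a free solution as above.
Otherwise the opposite position is allowed only with $1-c$.
By the same reasoning, both its neighbors are allowed with $1-c$.
Then $R_B$ is hexagonal, a contradiction.

\medskip\noindent\textbf{Case 3.} $k=2$ and $R_B$ is the whole cube.
We may assume that $z$ flips during every crossing.
Choose a flip of $z$ at height $a+1$ and another at height $a+3$.
Let $(U_0,V_0)$ and $(U_1,V_1)$ be the assignments to the two sides, excluding $z$, at these two moments.
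Each of the four assignments satisfies its side for both values of $z$.

Restricting the walk between the two moments to the $u$-side gives a walk between $U_0$ and $U_1$.
It can be performed while the $v$-side rests at $V_0$ or $V_1$.
Symmetrically, we can pass between $V_0$ and $V_1$ while the $u$-side rests, and we can reset $z$ between such stages.
Now $U_0$ and $U_1$ differ at $u$, and $V_0$ and $V_1$ differ at $v$.
So every stage leads to a neighboring height and visits only two heights.
Start at height $a+1$ and perform four alternating stages, beginning with the one that goes up.
This returns to the same solution at height $a+5\le b$.
\end{proof}

From now on, let $m$ be five times the number of bags of the whole instance, so that every piece is $m$-tame.
A solution $f$ of a piece \emph{spins} a joint $J$ if the height of $J$ is unbounded on walks from $f$.
By \eqref{eq:tame}, this holds as soon as one such walk has a range of length at least $m\lambda$.
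In that case, $f$ spans every window containing this range.

\begin{lemma}\label{lem:split}
Split a piece at $J$ into two pieces with solution graphs $X$ and $Y$, and suppose that $f=(x,y)$ spins $J$.
\begin{itemize}
\item[(a)] For a joint $J'$ of the second piece, $f$ spins $J'$ if and only if $y$ spins $J'$ in that piece.
\item[(b)] A solution $g=(x',y')$ is reachable from $f$ if and only if $g$ spins $J$, $x'$ is reachable from $x$ in $X$, and $y'$ is reachable from $y$ in $Y$.
\end{itemize}
\end{lemma}
\begin{proof}
The only-if directions follow by projecting walks, since spinning is a property of a connected component.

For (a), record in $Y$ the heights of both $J$ and $J'$, and regard the result as a graph over $\ZZ$ through $J$.
Any walk from $y$ lies within a window spanned by $f$.
By Lemma~\ref{lem:product}(b), its last vertex, including the height of $J'$, is reached by a walk from $f$.

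For (b), take walks from $x$ to $x'$ and from $y$ to $y'$.
Their changes in height agree modulo $\lambda$.
Since $x$ spins $J$, \eqref{eq:tame} gives a closed walk at $x$ that changes the height by exactly $\lambda$.
By prepending copies of it or of its reverse, we make both walks end at the same height.
Give this height to $g$.
Some window contains both walks and is spanned by both $f$ and $g$, so Lemma~\ref{lem:product}(c) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{the:easy}}

Let $L=(m+1)\lambda$.
To \emph{probe} a solution $f$ of a piece, give the inner joints initial heights in $[0,\lambda-1]$ and compute their reachable heights by Lemma~\ref{lem:bounded}.
If some joint reaches $\pm L$, then $f$ spins it, and the probe reports that joint.
Otherwise the bound $L$ never blocks a move.
Then $f$ spins no inner joint, and we have computed the true sets of reachable heights.

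We can also decide whether $f$ spins a prescribed inner joint $J$.
A probe settles this unless it reports another joint $J'$.
In that case, we split at $J'$ and continue in the piece containing $J$, which is correct by Lemma~\ref{lem:split}(a).
The number of bags decreases each time.

We now decide whether two solutions $f$ and $g$ of a piece are connected.
A piece with one bag is solved directly.
Otherwise we probe both solutions and distinguish three cases.
\begin{enumerate}
\item The probe of $f$ reports a joint $J$.
We test whether $g$ spins $J$, split at $J$, and solve both pieces recursively.
Lemma~\ref{lem:split}(b) gives the answer.
\item Only the probe of $g$ reports a joint.
The answer is no.
\item Neither probe reports a joint.
If a walk leads from $f$ to $g$, then each inner joint has the same finite set of reachable heights before and after the walk.
Aligning the two computed sets therefore determines its final height.
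If alignment by a multiple of $\lambda$ is impossible for some joint, the answer is no.
Otherwise we apply Lemma~\ref{lem:bounded} to the two resulting $L$-states.
\end{enumerate}
Each split partitions the bags.
So the total number of probes is at most quadratic in the number of bags, and the algorithm runs in polynomial time.
\qed

\section{Application to coloring reconfiguration}

In this section, we classify CR.
For sufficiently large $k$, hardness at treewidth $k-1$ already follows from the construction in~\cite{Wro18}.
Theorem~\ref{the:32} gives it for every $k\ge4$.

\begin{corollary}\label{cor:color}
LCR with four colors is PSPACE-complete for treewidth at most two.
For fixed $k$ and $w$, CR with $k$ colors and treewidth at most $w$ is PSPACE-complete if $k\ge4$ and $w\ge k-1$, and is in P otherwise.
For $k=4$ and $w=3$, hardness holds for planar graphs.
\end{corollary}
\begin{proof}
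CR is in P for $k\le3$~\cite{CHJ11}.
All $k$-colorings of a $(k-2)$-degenerate graph are reconfigurable to each other~\cite{DFFV06}, which covers $w\le k-2$.

For hardness, we use the forbidding paths of Bonsma and Cereceda~\cite{BC09}.
Take an instance from Theorem~\ref{the:32} with values in $\{1,2,3\}$, and express its unary constraints as lists.
Replace each edge $uv$ by one path $u\,p_1\cdots p_5\,v$ for each forbidden pair $(a,b)$.
Choose distinct $c,c'\in\{1,2,3\}$ with $c\ne a$ and $c'\ne b$, and put $(q_0,\dots,q_5)=(a,4,c,c',4,b)$.
Give $p_j$ the list $\{q_{j-1},q_j\}$.

The colorings of $p_1\cdots p_5$ are indexed by $\tau\in[0,5]$: the vertex $p_j$ has color $q_{j-1}$ if $j\le\tau$, and color $q_j$ otherwise.
Consecutive colorings differ at one vertex.
The only conflicts with the ends are $u=a$ when $\tau>0$, and $v=b$ when $\tau<5$.
Thus the path forbids exactly $(a,b)$.
When $u\ne a$ and $v\ne b$, we can change $\tau$ freely, so every legal move of $u$ or $v$ can be prepared.
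The treewidth remains at most two, which proves the claim for LCR.

To remove the lists, give each vertex $v$ a private $k$-clique, colored in the same way in both given colorings.
Its colors can never change.
Join $v$ to the at most $k-1$ clique vertices whose colors are not in its list.
The graph has treewidth $k-1$.
For $k=4$, every block has treewidth at most two or is a proper subgraph of $K_5$, so the graph is planar.
\end{proof}

\section{Conclusion}

We classified \CSR, $2$-\CSR{} and CR for every fixed domain size and every fixed bound on the treewidth.

The corresponding classification by pathwidth remains open.
Our hard trees are not caterpillars, and for paths our results show only that hardness needs at least four values, unless $\mathrm{P}=\mathrm{PSPACE}$.
Also, the proof of Theorem~\ref{the:23} uses constraints of arity four, and we do not know whether arity three suffices at treewidth three.

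\appendix

\section{Proofs of Theorems~\ref{the:32} and~\ref{the:23}}

Let $(k,d)$ be $(3,1)$ or $(2,2)$, and let $\lambda=kd$.
We reduce from \textsc{counter reconfiguration} to instances of treewidth at most $d+1$.

\subsection{Testing a height}

A \emph{dial} is a tuple $A=(a_1,\dots,a_d)$ of vertices with values in $\ZZ_k$.
For $d=1$, its position in $\ZZ_\lambda$ is its value.
For $d=2$, the assignments $00,10,11,01$ have positions $0,1,2,3$.
A height $h(A)$ can be written uniquely as $t_1+\dots+t_d$ with integers $t_1\ge\dots\ge t_d\ge t_1-1$, and then $a_j\equiv t_j\pmod k$.
A move of $a_j$ changes only $t_j$, by one.

A \emph{gear} on $(a_1,\dots,a_{d+1})$ is the constraint $a_1-a_2\in\{0,1\}$ if $d=1$, and the constraint forbidding $010$ and $101$ if $d=2$.
Its six tuples form a hexagon, and they are the residues of the integer tuples with
\[
t_1\ge\dots\ge t_{d+1}\ge t_1-1.
\]
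These integer tuples form a path that covers the hexagon.
We always choose the initial heights of the dials $(a_1,\dots,a_d)$ and $(a_2,\dots,a_{d+1})$ from one such tuple, and moves preserve this property.

A \emph{switch} is a vertex whose values are divided into \emph{on} and \emph{off} values.
Given $d+1$ conditions, each on one vertex, we can add a new switch that is forced on when all of them hold.
For $k=2$, this is a single constraint.
For $k=3$, the new vertex has one on value and two off values, and its $j$-th off value requires the $j$-th condition to fail.
This uses only binary constraints.

\begin{definition}
Let $S\subseteq[-H,H]$ consist of heights of one position $\rho\in\ZZ_\lambda$.
An \emph{$(S,\rho,H)$-ruler} on a dial $A$ and a switch $\ell\notin A$ is an instance containing them, together with a \emph{track}.
The track is a sequence of moves not involving $\ell$, valid for every off value of $\ell$, along which $h(A)$ increases monotonically through all of $[-H,H]$.
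We require the following.
\begin{itemize}
\item[(R1)] In every solution reached from the track, if $\ell$ is on and $A$ has position $\rho$, then $h(A)\in S$.
\item[(R2)] From every point of the track where $h(A)\in S$ or $A$ does not have position $\rho$, we can reach an assignment that is valid for all values of $\ell$. The moves avoid $A\cup\{\ell\}$ and are valid for every off value of $\ell$.
\item[(R3)] If $S\ne\emptyset$, then a solution reached from the track determines $h(A)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ruler}
For $H\ge1$, an $(S,\rho,H)$-ruler can be constructed in time polynomial in $H$.
It has a tree decomposition of width at most $d+1$ with a bag containing $A\cup\{\ell\}$.
For $k=3$, its constraints have arity at most two.
\end{lemma}
\begin{proof}
We use induction on $|S|$.
Positions can be rotated by renaming values and reordering the dial; for $d=2$, use $(a_1,a_2)\mapsto(1-a_2,a_1)$.
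So, after increasing $H$ by a constant, we may assume $\rho=0$.

Add a switch $\ell'$ that is forced on when $\ell$ is on and all vertices of $A$ are $0$.
No other constraint will involve $\ell$.
On the track, $\ell'$ is off, which is permitted because $\ell$ is off.
At a nonzero position, $\ell'$ may instead be off because of a nonzero vertex of $A$.
This gives (R2) at such positions.
If $S=\emptyset$, we finish by forbidding $\ell'$ to be on.

If $S=\{s\}$, extend $A$ to $a_1,\dots,a_M$ with $M=2dH+1$, and put a gear on every $d+1$ consecutive vertices.
For $y\in[-H,H]$, define level $y$ by
\[
t_j=\max\bigl(-H,\ y-\lfloor(j-1)/d\rfloor\bigr).
\]
Fix $a_M$ to $-H\bmod k$.
Require that every $a_j$ has its value of level $s/d$ when $\ell'$ is on.
The track passes from level $y$ to level $y+1$ by raising the groups $\{a_j:\lfloor(j-1)/d\rfloor=q\}$ for $q=y+H,\dots,0$, each in increasing order of $j$.
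Since $a_M$ is fixed, the values determine all $t_j$.
This gives (R1) and (R3).
For (R2), go along the track to level $s/d$ and turn $\ell'$ on.

Otherwise, split $S$ into nonempty sets $S_1$ and $S_2$.
Add a vertex $a_{d+1}$ and a gear on $(a_1,\dots,a_{d+1})$, and let $A'=(a_2,\dots,a_{d+1})$.
Attach an $(S_1,0,H+1)$-ruler and an $(S_2-1,-1,H+1)$-ruler on $A'$ and $\ell'$.
The track raises $a_1,\dots,a_{d+1}$ cyclically, while the two rulers move along their own tracks.
When $A$ has position $0$ and height $s$, the height of $A'$ is $s$ or $s-1$, and a move of $a_{d+1}$ passes between the two.
So (R1) follows from (R1) of the two rulers, and (R3) is inherited too.
For (R2), bring $A'$ to height $s$ if $s\in S_1$, and to height $s-1$ if $s\in S_2$.
Then apply (R2) in both rulers and turn $\ell'$ on.

The sets $A\cup\{\ell,\ell'\}$ and $\{a_j,\dots,a_{j+d},\ell'\}$, together with the decompositions of the smaller rulers, give the tree decomposition.
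For nonempty $S$, the size is $O(|S|(H+|S|))$.
\end{proof}

In both reductions we take $H=4K+4$ and omit it from the notation.
While its switch is off, a ruler accompanies its dial by moving back and forth along its track.

\subsection{Proof of Theorem~\ref{the:32}}

A \emph{selector} for three conditions, each on one vertex, is a new vertex whose $j$-th value requires the $j$-th condition.
After a suitable move of its own, it permits a move of another vertex exactly when one of the conditions holds both before and after that move.

Take a switch $x$ with off values $\sL,\sR$ and on value $\sT$, a vertex $b$ with values $0,1,\bot$, and a dial $c_i$ for each counter.
Add the following.
\begin{itemize}
\item If $x\ne\sR$, then $c_i\ne2$. If $b\ne\bot$, then $c_i=b$.
\item A selector $e_i$ for $x=\sL$, $c_i\ne0$, $c_i\ne1$.
It lets $c_i$ move between $0$ and $1$ only when $x=\sL$.
\item A selector $e$ for $x\ne\sL$, $x\ne\sR$, $b\ne\bot$.
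It lets $x$ move between $\sL$ and $\sR$ only when $b\ne\bot$.
\item A $(3P_i+1,1)$-ruler and a $(3Q_i,0)$-ruler on $c_i$ and $x$.
\end{itemize}
All constraints have arity at most two.
The bags $\{x,b,e\}$, $\{x,b,c_i\}$ and $\{x,c_i,e_i\}$, together with Lemma~\ref{lem:ruler}, show that the treewidth is at most two.
We represent $\mathbf y$ by $x=\sL$, $b=\bot$ and $h(c_i)=3y_i$, with the rulers on their tracks and any valid values for the selectors.

While $x=\sL$, the height of $c_i$ stays in a set $\{3y_i,3y_i+1\}$.
While $x=\sR$, it stays in a set $\{3y_i-2,3y_i-1,3y_i\}$.
This defines the counters $y_i$ at those times.
While $x=\sT$, no $c_i$ can move.
Hence a passage of $x$ from $\sL$ to $\sR$, direct or through $\sT$, adds the value of $c_i$ to $y_i$.
In a direct passage all $c_i$ are equal, so its effect is the identity or $\alpha$.
In a passage through $\sT$, its effect is $\beta$ by (R1).
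Passages from $\sR$ to $\sL$ have the inverse effects, and a visit to $\sT$ that returns to the same value has none.
By (R3), a walk between the representations of $\mathbf y^s$ and $\mathbf y^t$ therefore gives a sequence of operations from $\mathbf y^s$ to $\mathbf y^t$.

Conversely, to simulate $\alpha$, set all $c_i$ and then $b$ to $1$, move $x$ to $\sR$, and reset $b$ to $\bot$.
To simulate $\beta$, set $c_i=1$ for those $i$ with $y_i\in P_i$, apply (R2) in all rulers, move $x$ along $\sL\to\sT\to\sR$, and undo the moves of (R2).
In both cases, finish by moving each $c_i$ of value $1$ along $1\to2\to0$, setting $b=0$, moving $x$ to $\sL$, and resetting $b$.
\qed

\subsection{Proof of Theorem~\ref{the:23}}

Take Boolean vertices $x,u,b$.
For each counter, take a dial $A_i=(c_i,e_i)$ and a switch $\ell_i$, and add the following.
\begin{itemize}
\item A gear on $(u,c_i,e_i)$.
\item If $(x,u)=(0,0)$, then $c_i=b$. If $(x,u)=(1,1)$, then $\ell_i$ is on.
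\item A $(4P_i,0)$-ruler and a $(4Q_i-2,2)$-ruler on $A_i$ and $\ell_i$.
\end{itemize}
The bags $\{x,u,b,c_i\}$, $\{x,u,c_i,\ell_i\}$ and $\{u,c_i,e_i,\ell_i\}$, together with Lemma~\ref{lem:ruler}, show that the treewidth is at most three.
We represent $\mathbf y$ by $(x,u,b)=(1,0,0)$ and $h(A_i)=4y_i$, with every $\ell_i$ off and the rulers on their tracks.

By the gear, $h(A_i)$ stays in a window $[4y_i-2,4y_i]$ while $u=0$, and in a window $[4y_i-4,4y_i-2]$ while $u=1$.
This defines the counters, which change only when $u$ flips.
A flip of $u$ requires every dial to have position $0$ or $2$.
When $u$ goes from $0$ to $1$, the counter $y_i$ increases by one if $h(A_i)=4y_i$, and stays the same if $h(A_i)=4y_i-2$.
If $x=0$ during this flip, all $c_i$ are equal, so the effect is $\alpha$ or the identity.
If $x=1$, every $\ell_i$ is on, so the effect is $\beta$ by (R1).
Flips from $1$ to $0$ have the inverse effects.
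By (R3), a walk between the representations of $\mathbf y^s$ and $\mathbf y^t$ again gives a sequence of operations from $\mathbf y^s$ to $\mathbf y^t$.

Conversely, the dials move freely within their windows when $x\ne u$ and all $\ell_i$ are off.
To simulate $\alpha$, set $x=0$ and then $u=1$.
To simulate $\beta$, lower $A_i$ to position $2$ for those $i$ with $y_i\in Q_i$, apply (R2) in all rulers, and turn every $\ell_i$ on.
Then set $u=1$ and $x=0$ in this order, turn every $\ell_i$ off, and undo the moves of (R2).
In both cases we now have $(x,u)=(0,1)$ and the desired counters.
Raise every dial to position $2$, and set $b=1$, $u=0$ and $x=1$ in this order.
Finally, raise every dial to position $0$ and set $b=0$.
These last steps do not change the counters.
\qed

\section{Proof of Lemma~\ref{lem:climb}}

We recall the classical parity argument.
Contract the steps of each walk that keep the height.
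Extend both sequences of heights by a first entry $a-1$ and a last entry $b+1$.
Form a graph on the pairs of indices of equal height, joining two pairs if both indices differ by one.

The pair of first indices and the pair of last indices have degree one.
Every other pair consists of two interior indices.
If these have $p$ and $q$ higher neighbors, respectively, then the pair has degree $pq+(2-p)(2-q)$, which is even.
Hence a path joins the two pairs of degree one.
It visits every index of the second sequence, because indices change by one at a time.
Delete its two ends.
The contracted steps can be restored, and all their vertices visited, by moving one coordinate while the other waits.
\qed

\end{document}
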